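# Sharp thresholds for the equivalence of semi-supervised and supervised MODL discretization

Claude

*Autonomous unpublished manuscript*

**Abstract** The semi-supervised MODL method discretizes a continuous variable using $n$ labeled and $u$ unlabeled examples. Bondu, Boullé and Lemaire showed that its log-likelihood is within $O(\log(n+u))$ of the supervised one, and concluded that the two methods are asymptotically equivalent. This article first determines that gap up to a constant per interval, for every data set. Then the selected discretizations themselves are compared. For piecewise constant class probabilities, both methods split the labeled examples identically with probability tending to one, up to a sharp threshold on $u$ that is exponential in $n$. For class probabilities of bounded variation whose derivative is not almost everywhere zero, we obtain the number of intervals, their density and the prediction error, with exact constants. In this case the methods are equivalent if and only if $u\le n^{1/3+o(1)}$. Beyond this threshold, the semi-supervised method is strictly worse.

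**Keywords** Bayesian · Semi-supervised · Discretization · Model selection

## 1 Introduction

Many classifiers require their continuous inputs to be cut into intervals beforehand. A good discretization uses few intervals and loses little information about the class. The MODL method [4] settles this trade-off by selecting the most probable model under a hierarchical uniform prior.

Bondu, Boullé and Lemaire [3] extended MODL to data made of $n$ labeled and $u$ unlabeled examples, with $N=n+u$. Their main theorem states that, at the best model, the semi-supervised and supervised log-likelihoods differ by $O(\log N)$, and that the relative difference vanishes. They conclude that their method amounts asymptotically to supervised MODL followed by a relocation of the bounds.

Two questions remain. The remainder $O(\log N)$ arises once per interval, and the number of intervals may grow. Moreover, the cost of creating an interval is itself of order $\log N$, so a remainder of this size may change the selected model.

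This article answers both questions, for any number $J$ of classes.

- **The gap.** Theorem 1 gives the difference of log-likelihoods within $3J$ per interval. The resulting upper bound stays finite as $u\to\infty$.
- **Piecewise constant class probabilities.** Theorem 2 replaces closeness of likelihoods by equality of the selected partitions of the labeled sample. Equality holds below an explicit critical value of $(\log N)/n$ and fails above it.
- **Varying class probabilities.** Theorem 3 gives the exact first-order behavior of both methods. They are equivalent if and only if $u\le n^{1/3+o(1)}$. When $u$ is proportional to $n$, the unlabeled examples multiply the information loss by $(2J/(J+1))^{2/3}$.

Section 2 reviews earlier work. Section 3 puts the criteria in a common form, and Sect. 4 compares their likelihoods. The selected discretizations are studied in Sect. 5. Section 6 concludes.

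## 2 Related works

This section locates the results in the literature, then recalls the two criteria.

### 2.1 Penalized partitions and quantization

We know of no sharpening of the theorem of [3]. The closest lines of work are the following.

- **Change-point estimation.** Yao [13] proved the consistency of Schwarz's criterion for a bounded number of jumps. Yao and Au [14] described the estimated jumps by two-sided random walks, a device reused in Sect. 5.2. Optimal detection and localization rates are given in [11].
- **Penalized piecewise constant fits.** Boysen et al. [5] obtained the $L^2$ rate $(\log n/n)^{1/3}$ for jump-penalized least squares and signals of bounded variation, provided that the penalty is large enough. Rates for maximum a posteriori histograms appear in [10]. Rates cannot separate the two MODL methods when $u$ is polynomial in $n$, so exact constants are needed here.
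- **High-resolution quantization.** The cube-root law for the density of an optimal quantizer is classical [7], also for divergence losses [9]. It concerns a known distribution. Lemma 6 is a version of this law.
- **Harmful unlabeled data.** Unlabeled examples can degrade a misspecified generative classifier [6]. The degradation found here has another cause, the maximization over hidden class counts.

The proofs also use Ville's martingale inequality [12], and fractional moments of likelihood ratios in the manner of Barron and Cover [1].

### 2.2 Summary of the two MODL criteria

Input values are assumed distinct, $J\ge2$, and $d=J-1$. Let $\pi$ be a partition of the input domain into $I$ intervals. An interval $A$ contains $n_A$ labeled examples, with class counts $\mathbf n_A=(n_{Aj})_j$, and $u_A$ unlabeled examples. Put $N_A=n_A+u_A$. The supervised criterion [4] is

$$\mathcal C_{sup}(\pi)=\log n+\log\binom{n+I-1}{I-1}-\sum_{A\in\pi}\log q(A),\qquad q(A)=\frac{d!\,\prod_j n_{Aj}!}{(n_A+d)!}.\tag{1}$$

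A semi-supervised model also specifies hidden class counts $v_{Aj}$ for the unlabeled examples, with $\sum_jv_{Aj}=u_A$. By Eq. (16) of [3], its cost is

$$\log N+\log\binom{N+I-1}{I-1}+\sum_{A\in\pi}\left[\log\binom{N_A+d}{d}+\log\frac{N_A!}{\prod_j(n_{Aj}+v_{Aj})!}-\log\frac{u_A!}{\prod_jv_{Aj}!}\right].\tag{2}$$

The last two terms in the bracket form the negative log-likelihood.

## 3 A common form for the two criteria

This section writes the semi-supervised criterion as the supervised one plus non-negative terms.

### 3.1 Likelihood

For count vectors $\mathbf m,\mathbf v$ with totals $m,v$, let

$$H(\mathbf m,\mathbf v)=\frac{\prod_j\binom{m_j+v_j}{m_j}}{\binom{m+v}{m}},\qquad \delta(\mathbf m,v)=-\log\max_{\mathbf v}H(\mathbf m,\mathbf v).$$

As $H$ is a hypergeometric probability, $\delta\ge0$. The negative log-likelihood of $A$ in (2) equals $\log(n_A!/\prod_jn_{Aj}!)-\log H(\mathbf n_A,\mathbf v_A)$. The first term is the supervised one. Once the hidden counts are optimized, the gap studied in [3] is therefore

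$$\Delta(\pi)=\sum_{A\in\pi}\delta(\mathbf n_A,u_A).$$

### 3.2 Prior distribution

The first two terms of (2) exceed those of (1) by $B_I=\sum_{r=0}^{I-1}\log\frac{N+r}{n+r}$. This quantity is non-negative and non-decreasing in $I$. For $I\le n$,

$$I\log\frac N{2n}\le B_I\le I\log\frac Nn,\qquad \Big(\frac nI\Big)^{I-1}\le\binom{n+I-1}{I-1}\le\Big(\frac{2en}I\Big)^{I}.\tag{3}$$

**Lemma 1** *If the hidden counts are summed out of the posterior, the cost (2) becomes exactly $\mathcal C_{sup}+B_I$. If they are optimized, every interval of an optimal model contains a labeled example.*

*Proof* The bracket in (2) equals $-\log q(A)-\log Q(\mathbf n_A,\mathbf v_A)$, where

$$Q(\mathbf m,\mathbf v)=\prod_j\binom{m_j+v_j}{v_j}\Big/\binom{m+v+d}{v}.$$

This is the law of the counts in $v$ draws from a Pólya urn with initial composition $(m_j+1)_j$. It sums to one, which proves the first claim.

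An interval with no label and $v'$ unlabeled examples costs $\log\binom{v'+d}{d}$. Merge it with a neighbor. The $v'$ additional draws have $\binom{v'+d}{d}$ possible count vectors, so the neighbor's $\max Q$ is divided by at most this number. The second term of (2) strictly decreases, hence so does the total cost. □

The first claim is the classical consistency of the uniform prior under subsampling. It proves that the posterior of a bound is flat across an unlabeled area, which was observed numerically in [3, Sect. 5.1.3].

### 3.3 Evaluation criterion

For $\theta\in\{0,1\}$, define

$$\mathcal C_\theta(\pi)=\mathcal C_{sup}(\pi)+\theta B_I+\sum_{A\in\pi}E(A),\qquad E(A)=\delta(\mathbf n_A,u_A)+\theta\log\frac{\binom{N_A+d}{d}}{\binom{n_A+d}{d}}\ge0.\tag{4}$$

Then $\mathcal C_1$ is (2) optimized over the hidden counts. The criterion $\mathcal C_0$ combines the semi-supervised likelihood with the supervised prior, as in [3, Sect. 5.2.1]. Both reduce to $\mathcal C_{sup}$ when $u=0$.

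The criteria are minimized over *admissible* partitions, those with a labeled example in each interval. By Lemma 1 this is no restriction for $\mathcal C_1$. One may further prescribe, by any rule, a single allowed bound between each pair of consecutive labeled values. The post-optimization of [3] is such a rule. All the results hold with or without this restriction. We write $\hat\pi_\theta$ and $\hat\pi_{sup}$ for any global minimizers.

## 4 Comparison: semi-supervised versus supervised likelihoods

This section makes no assumption on how the data are generated. Maximizing $H$ is a classical estimation problem [8]. The closed form proposed in [3, Eq. (28)] does not extend to $J>2$: for $\mathbf m=(1,1,1)$ and $v=2$, it returns total counts that sum to 3 instead of 5. The following lemma replaces it.

**Lemma 2** *Let $m\ge1$. Every maximizer of $H(\mathbf m,\cdot)$ satisfies $-1\le v_j-vm_j/m\le d$. If all $m_j\ge cm$ with $c>0$, then for some $C=C(c,J)$,*

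$$|\delta(\mathbf m+\mathbf e_j,v)-\delta(\mathbf m,v)|\le\frac Cm\quad(m\ge C),\qquad|\delta(\mathbf m,v+1)-\delta(\mathbf m,v)|\le\frac Cv\quad(v\ge C).$$

*Proof* Moving one hidden example from class $l$ to class $j$ multiplies $H$ by $(1+\frac{m_j}{v_j+1})/(1+\frac{m_l}{v_l})$. A maximizer thus satisfies $m_jv_l\le m_l(v_j+1)$ for all $j,l$. Summing over $l$ gives the lower bound. The upper bound follows because the deviations sum to zero.

Next,

$$\frac{H(\mathbf m+\mathbf e_j,\mathbf v)}{H(\mathbf m,\mathbf v)}=\frac{1+v_j/(m_j+1)}{1+v/(m+1)},\qquad\frac{H(\mathbf m,\mathbf v+\mathbf e_j)}{H(\mathbf m,\mathbf v)}=\frac{1+m_j/(v_j+1)}{1+m/(v+1)}.$$

By the first part, the first ratio is $1+O(1/m)$ when $\mathbf v$ is optimal for $\mathbf m$ or for $\mathbf m+\mathbf e_j$. The second is $1+O(1/v)$ when $\mathbf v$ is optimal for the total $v$, or $\mathbf v+\mathbf e_j$ for the total $v+1$. This bounds both differences in both directions. □

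**Theorem 1** *Let $m\ge1$, $v\ge0$, and let $j^*$ be a class with the largest $m_j$. Then*

$$\left|\delta(\mathbf m,v)-\frac12\sum_{j\ne j^*}\log\Big(1+\frac{m_jv}{m+v}\Big)\right|\le3J.\tag{5}$$

*Consequently, for every data set and every admissible partition,*

$$0\le\Delta(\pi)\le\frac{dI}2\log\Big(1+\frac{nu}{NI}\Big)+3JI.\tag{6}$$

*Proof* The case $v=0$ is trivial. Otherwise put $\alpha=v/(m+v)$ and $b_r(s)=\binom{r+s}{r}(1-\alpha)^r\alpha^s$, so that

$$H(\mathbf m,\mathbf v)=\prod_jb_{m_j}(v_j)\big/b_m(v).$$

Since $b_r(s)/b_r(s-1)=\alpha(r+s)/s$, the maximum $b_r^*$ of $b_r$ is attained at $s=\lfloor rv/m\rfloor$. In particular $b_m(v)=b_m^*$.

By [2, Theorem 1.1], the largest mass of a log-concave law on the integers with variance $\sigma^2$ lies between $(1+12\sigma^2)^{-1/2}$ and $2(1+4\sigma^2)^{-1/2}$. The negative binomial law $(1-\alpha)b_r$ is log-concave, with variance $(r+1)\alpha/(1-\alpha)^2$. Hence

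$$\frac1{\sqrt{12(1+r\alpha)}}\le b_r^*\le\frac2{\sqrt{1+r\alpha}}.\tag{7}$$

Let $f_1\ge\dots\ge f_J$ be the fractional parts of the numbers $z_j=m_jv/m$, after reordering the classes. Their sum is an integer $h$. Round the first $h$ numbers up and the others down, which gives a vector of total $v$.

Rounding $z_j$ up multiplies $b^*_{m_j}$ by at least $z_j/(\lfloor z_j\rfloor+1)\ge f_j$. For $j\le h$ we have $f_j\ge(h-j+1)/(J-j+1)$, so $f_1\cdots f_h\ge1/\binom Jh\ge2^{-J}$. Therefore

$$2^{-J}\,\frac{\prod_jb^*_{m_j}}{b_m^*}\le\max_{\mathbf v}H\le\frac{\prod_jb^*_{m_j}}{b_m^*}.$$

Together with (7) and $1\le(1+m\alpha)/(1+m_{j^*}\alpha)\le J$, this proves (5). Inequality (6) follows from Jensen's inequality and $\sum_An_Au_A/N_A\le nu/N$. □

For fixed $I$, the gap is thus $O(\log(2+\min(n,u)))$, however large $N$ is. By (5), the leading coefficient in (6) cannot be lowered.

## 5 Theoretical results on the selected discretizations

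This section first establishes estimates that are uniform over intervals. They are then applied to piecewise constant class probabilities, and finally to varying ones.

### 5.1 Sampling model and uniform estimates

The labeled examples $(X_t,Y_t)$ are i.i.d., and the $u=u_n$ unlabeled examples are independent copies of $X$. The law of $X$ has no atom. The criteria depend only on ranks, so we take $X$ uniform on $[0,1]$. Put $\eta_j(x)=\mathbb P(Y=j\mid X=x)$.

**Assumption.** The function $\eta=(\eta_j)_j$ is fixed, has bounded variation, and satisfies $\eta_j\ge\kappa>0$.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line. By passing to subsequences, it suffices to prove the theorems in two regimes, and we assume that one of them holds:

- the *polynomial regime*, $\theta\log N=O(\log n)$;
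- the *superpolynomial regime*, $\theta=1$ and $\log N/\log n\to\infty$.

Let $|A|$ be the length of $A$, $\bar\eta_A$ the mean of $\eta$ on $A$, and $\hat p_A=\mathbf n_A/n_A$. Define

$$D(A)=\int_A\mathrm{KL}(\eta(x)\,\|\,\bar\eta_A)\,dx,\qquad D(\pi)=\sum_{A\in\pi}D(A).$$

The *information loss* $D(\pi)$ is the mutual information with $Y$ that is lost by discretizing $X$. The quantity $D(A)$ is within constant factors of $\int_A\|\eta-\bar\eta_A\|^2$. It is non-decreasing in $A$, because $\bar\eta_A$ minimizes $\int_A\mathrm{KL}(\eta\|p)$ over $p$.

We also use

$$\nu_j(A)=n_{Aj}-n\int_A\eta_j,\qquad W(A)=\frac{q(A)}{\prod_{X_t\in A}\eta_{Y_t}(X_t)},$$

$$Z(A)=\sum_{X_t\in A}\log\frac{\eta_{Y_t}(X_t)}{\bar\eta_{A,Y_t}},\qquad G(A)=n_A\mathrm{KL}(\hat p_A\|\bar\eta_A).$$

With $\ell=-\sum_t\log\eta_{Y_t}(X_t)$, the last term of (1) is $\ell-\sum_A\log W(A)$. Stirling's formula gives

$$-\log W(A)=Z(A)-G(A)+R(A),\tag{8}$$

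where $R(A)=(d+\frac12)\log(1+n_A)-\frac12\sum_j\log(1+n_{Aj})+O(1)$.

Writing $\mu_j=n\int_A\eta_j$, we have

$$0\le G(A)\le\sum_j\Big[n_{Aj}\log\frac{n_{Aj}}{\mu_j}-n_{Aj}+\mu_j\Big]\le\frac{\|\nu(A)\|^2}{\kappa n|A|}.\tag{9}$$

Finally, let $\psi(s)=\frac d2\log(1+snu/N)+\theta d\log(N/n)$.

**Lemma 3** *Fix $\varepsilon>0$. W.h.p., every interval $A$ of positive length satisfies the following.*

*(a) $\|\nu(A)\|\le C(\sqrt{n|A|\log n}+\log n)$ and $\big|u_A-u|A|\big|\le C(\sqrt{u|A|\log n}+\log n+u/n)$.*

*(b) $G(A)\le C\log n$ and $|Z(A)-nD(A)|\le\varepsilon nD(A)+C_\varepsilon\log n$.*

*(c) $R(A)=\frac d2\log(1+n|A|)+O(\log\log n)$ and $E(A)\le\psi(|A|)+C\log\log n$.*

*(d) If $|A|\ge n^{-1/2}$, then $\delta(\mathbf n_A,u_A)=\frac d2\log(1+\min(n_A,u_A))+O(1)$ and $E(A)=\psi(|A|)+O(\log\log n)$.*

*Proof* (a) Apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints in $\frac1n\mathbb Z$, and approximate $A$ by such intervals from inside and outside.

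(b) For $G$, use (9) if $n|A|\ge\log n$, and $G(A)\le n_A\log(1/\kappa)$ otherwise.

For a grid interval $A'$, the variable $Z(A')$ is a sum of $n$ bounded i.i.d. terms. Its mean is $nD(A')$ and its variance is at most $CnD(A')$, so Bernstein's inequality gives the bound on the grid. Let $A'$ be the smallest grid interval containing $A$. Then $\|\bar\eta_A-\bar\eta_{A'}\|\le C/(n|A'|)$, and (a) gives $|Z(A)-Z(A')|\le C\log n$. Also $0\le D(A')-D(A)\le C/n$.

(c) By (a), the numbers $1+n_{Aj}$ and $1+n_A$ are within a factor $C\log n$ of $1+n|A|$, which gives the estimate of $R$. Moreover $1+u_A\le C(1+u|A|+u/n)\log n$. Hence

$$1+\min(n_A,u_A)\le C\Big(1+\frac{|A|nu}N\Big)\log n,\qquad\frac{1+N_A}{1+n_A}\le C\,\frac Nn\log^2n.$$

The bound on $E$ now follows from (5).

(d) Here $n_{Aj}\asymp n|A|$, $N_A\asymp N|A|$ and $1+u_A\ge(1+u|A|)/(C\log n)$. Apply (5) again. □

Sort the labeled examples by input value. Let $W_{t,m}$ be the value of $W$ on the block of examples $t,\dots,t+m-1$.

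**Lemma 4** *Let $s=9/10$. Conditionally on the inputs,*

$$\mathbb P\Big(\max_mW_{t,m}\ge z\Big)\le\frac1z,\qquad\mathbb P\Big(\max_{m\ge m_0}W_{t,m}\ge z\Big)\le Cm_0^{-s/2}z^{-s}.\tag{10}$$

*The same holds for blocks with a fixed right end. Moreover, w.h.p. every admissible partition satisfies*

$$\mathcal C_{sup}(\pi)-\ell\ge cI\log(en/I)-C\log n.\tag{11}$$

*Proof* The function $q$ is the exchangeable law that, after counts $\mathbf m$, predicts class $j$ with probability $(m_j+1)/(m+J)$. Thus $W$ is a non-negative martingale of mean one when the block grows in either direction. Ville's inequality gives the first bound.

Let $P(\mathbf z)$ be the true law of the class counts of a block of size $m$, and $\mu$ its mean. Under $q$ these counts are uniform. Hoeffding's inequality gives $\sum_{\mathbf z}P(\mathbf z)e^{c\|\mathbf z-\mu\|^2/m}\le C$. Apply Hölder's inequality first to the sequences with given counts, then to the counts:

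$$\mathbb EW_{t,m}^s\le\binom{m+d}{d}^{-s}\sum_{\mathbf z}P(\mathbf z)^{1-s}\le Cm^{-sd}\Big(\sum_{\mathbf z}e^{-c'\|\mathbf z-\mu\|^2/m}\Big)^s\le Cm^{-sd/2}.$$

As $W^s$ is a supermartingale and $d\ge1$, the second bound follows.

Since $s/2+3s/4>1$, there is a constant $C_1$ such that

$$\sum_m\sup_t\mathbb E\big(W_{t,m}\,m^{-3/4}e^{-C_1}\big)^s\le\tfrac12.$$

Disjoint blocks are independent. The sum of $\prod_A(W(A)n_A^{-3/4}e^{-C_1})^s$ over all splittings of the labeled sample therefore has mean at most $\sum_I2^{-I}\le1$. By Markov's and Jensen's inequalities, w.h.p. all partitions satisfy

$$\sum_A\log W(A)\le\tfrac34I\log(n/I)+C_1I+\log n.$$

With (3), this proves (11) for $I\le\varepsilon_0n$, where $\varepsilon_0$ is a small constant.

There are $\binom{n-1}{I-1}$ splittings into $I$ blocks, so w.h.p. all partitions also satisfy $\prod_AW(A)\le n^2\binom{n-1}{I-1}$. Since

$$\binom{n+I-1}{I-1}\Big/\binom{n-1}{I-1}=\prod_{r=1}^{I-1}\frac{n+r}{n-r}\ge e^{I(I-1)/n},$$

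(11) holds for $I>\varepsilon_0n$ as well. □

### 5.2 When are the two discretizations identical?

Suppose that $\eta$ is a step function. It takes the value $p^i$ on $(\tau_{i-1},\tau_i)$, where $0=\tau_0<\dots<\tau_K=1$ and $p^i\ne p^{i+1}$. Let $D_I$ be the infimum of $D(\pi)$ over partitions into $I$ intervals, and put

$$c^*=\min_{1\le I<K}\frac{D_I}{K-I}.$$

By monotonicity of $D$, for small $s$,

$$D(\pi)\ge cs\quad\text{if some jump }\tau_i\text{ has no bound of }\pi\text{ within distance }s.\tag{12}$$

In particular $c^*>0$. The sequence $u_n$ is called *subcritical* if $K=1$ or $\limsup\theta J\log N/n<c^*$. It is *supercritical* if $K\ge2$ and $\liminf\theta J\log N/n>c^*$. For $\theta=0$, every sequence is subcritical.

**Lemma 5** *In the subcritical case, w.h.p. $\hat\pi_\theta$ has $K$ intervals, and its $i$-th bound is within $C\log n/n$ of $\tau_i$. In the supercritical case, w.h.p. it has fewer than $K$ intervals.*

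*Proof* Let $\pi^*$ be an admissible partition that splits the labeled examples as the true pieces do. We have $Z=0$ on each true piece, so (8) and Lemma 3(c) give

$$\mathcal C_\theta(\pi^*)-\ell\le K\big[(1+\tfrac d2)\log n+\psi(1)\big]+\theta B_K+o(\log n).\tag{13}$$

*Polynomial regime.* The right side of (13) is $O(\log n)$. By (11), $\hat\pi_\theta$ has a bounded number $I$ of intervals. Lemma 3(b) then gives $nD(\hat\pi_\theta)\le C\log n$. By (12), each jump has a bound within $C\log n/n$. Choosing one such bound per jump divides the intervals into $K$ groups. In each group, choose a *principal* interval of length at least $c$.

Let $A$ be the principal interval of group $i$. By (9) and $\sup_A\|\nu(A)\|=O_P(\sqrt n)$, we have $G(A)=O_P(1)$. Also

$$Z(A)=\sum_{X_t\in A}\log\frac{\eta_{Y_t}(X_t)}{p^i_{Y_t}}-n|A|\,\mathrm{KL}(\bar\eta_A\|p^i)+\sum_j\nu_j(A)\log\frac{p^i_j}{\bar\eta_{Aj}}.$$

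The last two terms are $o_P(1)$, because $\bar\eta_A-p^i=O(\log n/n)$. The first involves only the examples beyond $\tau_{i-1}$ or $\tau_i$. It consists of at most two partial sums of random walks with positive drift, started at these points, and so is at least $-O_P(1)$. Thus

$$-\log W(A)+E(A)\ge\tfrac d2\log n+\psi(1)-o_P(\log n).$$

By (10), w.h.p. every interval has $\log W\le\log n+\log\log n$. The first and last intervals of a group have one end among $O(\log n)$ indices determined by the inputs. For them, w.h.p. $\log W\le2\log\log n$.

If $I>K$, some group has a first or last interval that is not principal. Consequently

$$\mathcal C_\theta(\hat\pi_\theta)-\ell\ge I\log n+K\big[\tfrac d2\log n+\psi(1)\big]+\theta B_K-(I-K-1)\log n-o_P(\log n).$$

This exceeds (13) by $(1-o_P(1))\log n$. Hence $I=K$ w.h.p.

*Superpolynomial regime.* Merge an interval having a single label with a neighbor. In (2), the second term drops by at least $\log(N/n)$. The sum of the terms $\log\binom{N_A+d}{d}$ does not increase. By (5), the optimized likelihood terms increase by $O(\log n)$ at most. Every interval of $\hat\pi_1$ thus contains at least two labels.

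W.h.p., all gaps between consecutive labeled values are longer than $n^{-3}$ and contain at least $N/n^4$ examples. For partitions with at least two labels in each interval, (3), (4), (8) and Lemma 3 then give

$$\mathcal C_1(\pi)-\ell=JI\log N+\sum_AZ(A)+O(I\log n).\tag{14}$$

Here $\sum_AZ(A)\ge(1-\varepsilon)nD(\pi)-C_\varepsilon I\log n$, while the right side of (13) is $JK\log N+O(\log n)$. This excludes $I>K$.

In the subcritical case, it also excludes $I<K$ when $\varepsilon$ is small, because $D(\pi)\ge c^*(K-I)$. So $I=K$ and $nD(\hat\pi_1)\le C\log n$, and (12) locates the bounds.

In the supercritical case, take $I_0<K$ attaining $c^*$ and a fixed, nearly optimal partition into $I_0$ intervals. Its admissible version costs at most $\ell+JI_0\log N+n(D_{I_0}+\varepsilon)$ w.h.p. For small $\varepsilon$, this is less than the cost given by (14) for any $I\ge K$. □

**Theorem 2** *Let $\eta$ be a step function with $K$ pieces.*

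*(i) In the subcritical case, w.h.p. all minimizers of $\mathcal C_\theta$ and of $\mathcal C_{sup}$ split the labeled examples into the same $K$ groups.*

*(ii) In the supercritical case, w.h.p. $\hat\pi_{sup}$ has $K$ intervals and $\hat\pi_1$ has fewer.*

*Proof* Lemma 5 applies to $\mathcal C_{sup}$ by taking $u=0$. This proves (ii).

For (i), let $\mathcal N$ be the set of admissible partitions into $K$ intervals whose $i$-th bound lies in the window $\tau_i\pm C\log n/n$. For large $C$, w.h.p. it contains $\pi^*$ and all minimizers of both criteria.

We first show that $\sum_AE(A)$ varies by $O(n^{-4/5})$ over $\mathcal N$. The labeled counts are of order $n$ and vary by $O(\log n)$. If $u\le n^{9/10}$, w.h.p. the windows contain no unlabeled example. If $u>n^{9/10}$, the counts $u_A$ are of order $u$ and vary by $O((1+u/n)\log n)$. In both cases Lemma 2 gives the claim for $\delta$. For the binomial coefficients in (4), it follows from the same relative variations.

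Let $t_i$ be the signed number of labeled examples between $\tau_i$ and the $i$-th bound. Let $\hat p^i$ be the class frequencies on the $i$-th true piece. Moving a label $j$ from interval $i+1$ to interval $i$ changes (1) by $\log(\hat p^{i+1}_j/\hat p^i_j)+O(\log n/n)$. On $\mathcal N$, each criterion therefore has the form

$$\text{constant}+\sum_{i<K}\phi_i(t_i)+O(n^{-4/5}).$$

Here $\phi_i(t)$ is $\operatorname{sign}(t)$ times the sum of $\log(\hat p_Y^{i+1}/\hat p_Y^i)$ over the $|t|$ labels moved. For any minimizer of either criterion, $t_i$ minimizes $\phi_i$ over its range up to $O(n^{-4/5})$.

Replacing the $\hat p$'s by the $p$'s changes $\phi_i$ uniformly by $o_P(1)$, and yields a random walk with positive drift in both directions. These near-minimizers are thus $O_P(1)$. It remains to show that, for fixed $r$, the values $\phi_i(t)$ with $|t|\le r$ are w.h.p. more than $n^{-3/4}$ apart.

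The difference of two such values is $\pm\sum_ja_j\log(\hat p_j^{i+1}/\hat p_j^i)$, for one of finitely many non-zero count vectors $\mathbf a$. For each fixed $\mathbf a$, the delta method shows that this sum is asymptotically normal at the scale $n^{-1/2}$. The limiting variance is a positive combination of the variances of $a_Y/p_Y$ under $Y\sim p$, for $p=p^i$ and $p=p^{i+1}$. It is positive, since $\mathbf a$ cannot be proportional to both. The probability that the sum lies in $[-n^{-3/4},n^{-3/4}]$ therefore tends to zero. □

### 5.3 What happens when the class probabilities vary?

The derivative $\eta'$ exists almost everywhere and is integrable. Define

$$\rho=\Big(\frac1{12}\sum_j\frac{\eta_j'^2}{\eta_j}\Big)^{1/3},\qquad\Theta=\int_0^1\rho,\qquad\Theta_2=\int_{\rho>0}\frac{\|\eta'\|^2}{12\rho^2}.$$

Both constants are finite.

#### 5.3.1 Approximation error and sampling noise

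Let $\mathcal F$ be a family of disjoint intervals, and $A(x)$ the member containing $x$. For a scale $k>0$, put

$$a_k(x)=\frac{k^2D(A(x))}{|A(x)|},\qquad r_k(x)=\frac1{k|A(x)|},$$

both being zero at uncovered points. Then $\int(a_k+r_k)=k^2D(\mathcal F)+\#\mathcal F/k$.

**Lemma 6** *Let $k\to\infty$.*

*(a) There are partitions of $[0,1]$ with $\limsup\int(a_k+r_k)\le\frac32\Theta$.*

*(b) For families whose total length tends to one, $\liminf\int(a_k+r_k)\ge\frac32\Theta$. If the integral tends to $\frac32\Theta$, then $r_k\to\rho$ and $a_k\to\rho/2$ in $L^1$, and $k^2\sum_A\int_A\|\eta-\bar\eta_A\|^2\to\Theta_2$.*

*Proof* At a point of differentiability $x$, for intervals $A\ni x$ with $|A|\to0$,

$$\frac{D(A)}{|A|^3}\to\frac{\rho(x)^3}2,\qquad\frac1{|A|^3}\int_A\|\eta-\bar\eta_A\|^2\to\frac{\|\eta'(x)\|^2}{12}.\tag{15}$$

(a) Take a continuous function $r>0$ and a number $M>0$. Cut wherever $k\int_0^xr$ is an integer. Add at most $Ck/M$ cuts so that $\eta$ oscillates by at most $M/k$ in the interior of each interval. Then $a_k\le CM^2$. By (15) and the reverse Fatou lemma,

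$$\limsup\int(a_k+r_k)\le\int\min\Big(CM^2,\frac{\rho^3}{2r^2}\Big)+\int r+\frac CM.$$

Let $r\to\rho$ in $L^1$ and almost everywhere, then let $M\to\infty$, and take a diagonal sequence.

(b) Passing to a subsequence, almost every $x$ is eventually covered. Suppose that $\rho(x)>0$. Then $D$ is positive on every one-sided neighborhood of $x$. So $|A(x)|\to0$ along any subsequence on which $a_k(x)$ is bounded, and there (15) gives $a_k\sim\rho^3/(2r_k^2)$.

The function $r\mapsto\rho^3/(2r^2)+r$ has its unique minimum $\frac32\rho$ at $r=\rho$. Hence $\liminf(a_k+r_k)\ge\frac32\rho$ almost everywhere, this being trivial where $\rho=0$. By dominated convergence, the negative part of $a_k+r_k-\frac32\rho$ tends to zero in $L^1$. This proves the inequality.

In the case of equality, $a_k+r_k\to\frac32\rho$ in $L^1$, and almost everywhere along a further subsequence. This forces $r_k\to\rho$ and $a_k\to\rho/2$ almost everywhere, hence in $L^1$ by uniform integrability. The last claim follows in the same way from (15), its integrand being at most $Ca_k$. □

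**Lemma 7** *Let $1/n\le g\le1$. Uniformly over families $\mathcal F$ of disjoint intervals of length at least $g$,*

$$\sum_{A\in\mathcal F}\frac{\|\nu(A)\|^2}{n|A|}=O_P(1/g),\qquad\Big|\sum_{A\in\mathcal F}Z(A)-nD(\mathcal F)\Big|\le O_P(g^{-1/2})\sqrt{nD(\mathcal F)}+O_P(\sqrt{ng}).$$

*Proof* Let $w_i=[ig,(i+3)g]\cap[0,1]$. Let $T_i$ be the variation of $\eta$ on $w_i$, and $V_i$ the supremum of $\|\nu\|^2$ over the subintervals of $w_i$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied given the class counts of $w_i$, yields $\mathbb EV_i\le Cng$. Hence $\sum_iV_i=O_P(n)$ and $\sum_iT_i\sqrt{V_i}=O_P(\sqrt{ng})$.

Divide each $A$ into cells $S$ of length between $g$ and $2g$. A cell whose left end is in $[ig,(i+1)g)$ lies in $w_i$, and distinct cells have distinct indices $i$. The first claim follows from $\|\nu(A)\|^2/|A|\le\sum_{S\subset A}\|\nu(S)\|^2/|S|$.

Next, $Z(A)-nD(A)=\sum_j\int_Af_j\,d\nu_j$ with $f_j=\log(\eta_j/\bar\eta_{Aj})$, and $\int_A\|f\|^2\le CD(A)$. In each cell, choose $x_S$ with $\|f(x_S)\|^2\le g^{-1}\int_S\|f\|^2$. Integration by parts bounds the contribution of $S$ by $C(\|f(x_S)\|+T_i)\sqrt{V_i}$. Summing and applying the Cauchy–Schwarz inequality gives the second claim. □

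#### 5.3.2 Exact asymptotics

The effective cost of one interval, and the corresponding scale, are

$$\lambda=\frac{J+1}3\log n+\frac{J-1}2\log\Big(1+\frac{n^{2/3}u}N\Big)+\theta J\log\frac Nn,\qquad k=\Big(\frac n\lambda\Big)^{1/3}.\tag{16}$$

**Theorem 3** *Suppose that $\Theta>0$ and $\theta\log N=o(n)$. Let $I$ be the number of intervals of $\hat\pi_\theta$, and $A(x)$ the one containing $x$. Then, in probability,*

$$\frac Ik\to\Theta,\qquad\int_0^1\Big|\frac1{k|A(x)|}-\rho(x)\Big|dx\to0,$$

$$k^2D(\hat\pi_\theta)\to\frac\Theta2,\qquad k^2\int_0^1\|\hat p_{A(x)}-\eta(x)\|^2dx\to\Theta_2.$$

*The same holds for $\hat\pi_{sup}$, with or without post-optimization of the bounds, with $\lambda$ replaced by $\lambda_0=\frac{J+1}3\log n$.*

*Proof* The supervised statement is the case $u=0$, since the rule placing the bounds is arbitrary.

We have $k\to\infty$ and $n=k^3\lambda$. In the polynomial regime $\lambda\asymp\log n$. In the superpolynomial regime $\lambda\sim J\log(N/n)$. Put $g=1/(k\sqrt\lambda)$, which is at least $n^{-1/2}$ for large $n$. For $s=g$, and for any $s\asymp1/k$, (16) gives

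$$\log\frac nk+\theta\log\frac Nn+\frac d2\log(1+ns)+\psi(s)=\lambda+O(\log\lambda).\tag{17}$$

*Step 1: upper bound on the optimal cost.* Take the deterministic partition $\pi_k$ of Lemma 6(a). By Lemma 6(b), it has $I_k\sim\Theta k$ intervals. Let $\pi'$ be an admissible partition with the same non-empty groups of labeled examples. It has at most $I_k$ intervals and the same value of $\sum\log W$.

Chebyshev's inequality gives $\sum_{\pi_k}Z=nD(\pi_k)+o_P(k\lambda)$. By Lemma 3(c) and concavity,

$$\sum_{\pi_k}R+\sum_{\pi'}E\le I_k\big[\tfrac d2\log(1+n/I_k)+\psi(1/I_k)+C\log\log n\big].$$

Using (3), (8) and (17), we obtain

$$\mathcal C_\theta(\hat\pi_\theta)-\ell\le nD(\pi_k)+\lambda I_k+o_P(k\lambda)=\big(\tfrac32\Theta+o_P(1)\big)k\lambda.\tag{18}$$

By (11), w.h.p. $cI\log(en/I)+\theta B_I\le Ck\lambda$. In the polynomial regime, this gives first $I\le\sqrt n$, then $I\le Ck$. In the superpolynomial regime, (3) gives $I\le Ck$ directly.

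*Step 2: long intervals.* Call an interval of $\hat\pi_\theta$ *long* if its length is at least $g$, and *short* otherwise. Let $\mathcal F$ be the family of long intervals. The short ones have total length at most $Ckg\to0$. Both $1/g$ and $\sqrt{ng}$ are $o(k\lambda)$, so (9) and Lemma 7 give

$$\sum_{\mathcal F}(Z-G)=(1+o_P(1))\,nD(\mathcal F)+o_P(k\lambda).$$

For a short interval, put $\sigma(A)=\log(n/k)-\log W(A)$. The negative parts of these numbers sum to at most

$$\sum_t\Big(\log\max_mW_{t,m}-\log\frac nk\Big)_+,$$

whose mean is at most $k$ by (10).

By (3) and $I\le Ck$, the terms of $\mathcal C_\theta$ that depend only on $I$ are at least $I[\log(n/k)+\theta\log(N/n)-C]$. Applying Lemma 3(c), Lemma 3(d) and (17) to the long intervals, we get

$$\frac{\mathcal C_\theta(\hat\pi_\theta)-\ell}{k\lambda}\ge(1+o_P(1))k^2D(\mathcal F)+\frac{\#\mathcal F}k+\frac1{k\lambda}\sum_{\text{short}}\Big[\sigma(A)_++\theta\log\frac Nn\Big]-o_P(1).$$

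Compare this with (18), and apply Lemma 6(b) along almost surely convergent subsequences. All the limits of that lemma hold in probability for $\mathcal F$, and

$$\sum_{\text{short}}\Big[\sigma(A)_++\theta\log\frac Nn\Big]=o_P(k\lambda).\tag{19}$$

We next show that there are $o_P(k)$ short intervals. In the superpolynomial regime this follows from (19). Steps 3 and 4 treat the polynomial regime, where $k\asymp(n/\log n)^{1/3}$.

*Step 3: most short intervals have a large value of $W$.* By (19), only $o_P(k)$ short intervals have $W\le n^{0.64}$. By (10), the expected number of indices that start a block with more than $n^{1/4}$ labels and $W>n^{0.64}$ is $O(n^{0.3115})=o(k)$.

Call the other short intervals *tiny*. They have at most $n^{1/4}$ labels and $W>n^{0.64}$. By Markov's inequality, the expected number of pairs of adjacent blocks with these two properties is at most $n\cdot n^{1/2}\cdot n^{-1.28}=o(k)$.

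Thus all but $o_P(k)$ short intervals $A'$ are tiny and have a long left neighbor $A$. The sets $A\cup A'$ are disjoint. Discarding $O(k/\log n)$ of them, we may assume that $\eta$ oscillates by at most $(\log n)/k$ on each. We examine the merger of such a pair.

The ratio $W(A\cup A')/W(A)$ is a product of at most $n^{1/4}$ factors

$$\frac{n_{Aj}+a+1}{(n_A+b+J)\,\eta_j(X_t)},\qquad0\le a\le b\le n^{1/4},\quad X_t\in A'.$$

By Lemma 3(a) and the oscillation bound, each factor is $1+O(n^{-0.3})$. The ratio is therefore $1+o(1)$.

Lemma 3(a) also gives $|A'|\le Cn^{-3/4}$. If $u\ge\sqrt n$, it gives $u_{A'}\le u_A$. If $u<\sqrt n$, then w.h.p. no interval of length $Cn^{-3/4}$ contains four unlabeled values, because the expected number of such quadruples is $O(u^4n^{-9/4})=o(1)$. In both cases $u_{A'}\le u_A+3$ and $n_{A'}\le n_A$. By (4) and the first estimate of Lemma 3(d), $E(A\cup A')\le E(A)+C$.

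The merger thus changes $\mathcal C_\theta$ by at most $\log W(A')-\log\frac{n+I-1}{I-1}+C$. Optimality implies $W(A')\ge c_0n/k$ for a constant $c_0>0$.

*Step 4: such intervals are rare.* Blocks with such a large $W$ occur independently at distant places, whereas the long intervals are almost regularly spaced. We show that the two can seldom be aligned.

Call an index $t$ *marked* if $\max_{m\le n^{1/4}}W_{t,m}\ge c_0n/k$. Given the inputs, this has probability at most $k/(c_0n)$. Marks at indices more than $n^{1/4}$ apart are independent.

Let $x_1<\dots<x_h$ be the first labeled inputs of the tiny intervals retained in Step 3. Their indices are marked. They are more than $n^{1/4}$ apart, being separated by long intervals. With $r_k$ defined from $\mathcal F$, the quantity $k\int_{x_i}^{x_{i+1}}r_k$ is the number of long intervals between $x_i$ and $x_{i+1}$. It belongs to $\mathbb N^*=\{1,2,\dots\}$.

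For $T,\varepsilon>0$, let

$$\Omega=\Big\{(x,y)\in[0,1]^2:\ 0<y-x\le\frac Tk,\ \ \operatorname{dist}\Big(k\int_x^y\rho,\ \mathbb N^*\Big)\le\varepsilon\Big\}.$$

At most $k/T$ pairs $(x_i,x_{i+1})$ violate the first condition, and at most $k\|r_k-\rho\|_1/\varepsilon=o_P(k)$ violate the second. Hence

$$h\le k/T+o_P(k)+\Pi,$$

where $\Pi$ counts the pairs of marked indices, more than $n^{1/4}$ apart, whose inputs form a point of $\Omega$. By independence, $\mathbb E\Pi\le(k/c_0)^2\operatorname{area}(\Omega)$.

Substitute $y=x+w/k$. The Lebesgue differentiation theorem and the reverse Fatou lemma give

$$\limsup k\operatorname{area}(\Omega)\le\operatorname{area}\big\{(x,w)\in[0,1]\times[0,T]:\operatorname{dist}(w\rho(x),\mathbb N^*)\le\varepsilon\big\}.$$

As $\varepsilon\to0$, the right side tends to the area of $\{w\rho(x)\in\mathbb N^*\}$, which is zero. Letting $n\to\infty$, then $\varepsilon\to0$, then $T\to\infty$, we obtain $h=o_P(k)$.

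*Step 5: conclusion.* In both regimes there are $o_P(k)$ short intervals. With Step 2, this proves the first two limits.

By (8) and Lemma 3(b), a short interval satisfies $\frac12nD(A)\le\sigma(A)_++C\log n$. By (19), the short intervals contribute $o_P(k\lambda/n)=o_P(k^{-2})$ to $D$, and hence also to $\sum_A\int_A\|\eta-\bar\eta_A\|^2$. This proves the third limit.

For the fourth, it remains to bound $\sum_A|A|\,\|\hat p_A-\bar\eta_A\|^2$. A long interval contributes at most $C\|\nu(A)\|^2/(n^2|A|)$, and these terms total $O_P(1/(ng))$ by Lemma 7. A short interval contributes at most $C\log n/n$ by Lemma 3(a). Both totals are $o_P(k^{-2})$. □

#### 5.3.3 The equivalence threshold

**Corollary 1** *Under the assumptions of Theorem 3, let $\Gamma=\lambda/\lambda_0\ge1$. Relative to the supervised method, and up to factors $1+o_P(1)$, the semi-supervised method multiplies the number of intervals by $\Gamma^{-1/3}$. It multiplies the information loss and the integrated squared error by $\Gamma^{2/3}$. These ratios tend to one if and only if*

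$$\limsup\frac{\log(1+u)}{\log n}\le\frac13.$$

*Proof* Divide the limits of Theorem 3. By (16), $\Gamma\to1$ requires $\log(1+n^{2/3}u/N)=o(\log n)$, which is the stated condition. Under that condition $\log(N/n)\to0$, so it is also sufficient. □

*Illustration:* For $u=n^{\beta+o(1)}$, the limit of $\Gamma$ is as follows.

| Range | Criterion $\mathcal C_1$ | Criterion $\mathcal C_0$ |
|---|---|---|
| $\beta\le\frac13$ | $1$ | $1$ |
| $\frac13\le\beta\le1$ | $1+\frac{(J-1)(3\beta-1)}{2(J+1)}$ | $1+\frac{(J-1)(3\beta-1)}{2(J+1)}$ |
| $\beta\ge1$ | $\frac{J(3\beta-1)}{J+1}$ | $\frac{2J}{J+1}$ |

With two classes and a fixed proportion of unlabeled examples, $\Gamma\to4/3$. In the limit, the semi-supervised method selects about 9% fewer intervals and loses about 21% more information, for every $\eta$ covered by Theorem 3.

When $u\asymp n$, (6) and Lemma 3(d) applied to the long intervals also give

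$$\Delta(\hat\pi_\theta)=\Big(\frac{d\,\Theta}3+o_P(1)\Big)k\log n,$$

which is of order $n^{1/3}(\log n)^{2/3}$. The estimate $O(\log N)$ of [3] is thus valid for a bounded number of intervals, but not at the best model in general. The relative difference of the log-likelihoods still vanishes here, although the two methods are not equivalent.

## 6 Conclusion

This article determines when semi-supervised MODL reduces to supervised MODL. For piecewise constant class probabilities, the equivalence is stronger than stated in [3]: the labeled examples are split identically, until $N$ reaches the exponential scale $e^{c^*n/J}$. When the class probabilities have a non-zero derivative on a set of positive measure, equivalence ends at $n^{1/3}$ unlabeled examples. Replacing the prior by the supervised one does not restore it.

The threshold $n^{1/3}$ comes from optimizing the hidden class counts. By Lemma 1, summing them out and using the supervised prior on the number and position of the bounds gives exactly $\mathcal C_{sup}$ on every data set. This supports the practical recommendation of [3] to run the supervised method and then relocate its bounds.

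The asymptotic results concern global minimizers, a fixed number of classes, and class probabilities bounded away from zero. The critical case of Theorem 2 remains open, as does the case of functions that are not step functions but have zero derivative almost everywhere.
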